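# The worst-case storage capacity of a perceptron for correlated Gaussian patterns of given margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far correlations between $p$ Gaussian patterns can reduce the storage capacity of a perceptron. If the correlation matrix has margin at least $\gamma\in(0,1)$ and is otherwise arbitrary, the mean number of inputs needed to store the patterns is at most $p\psi(c)+3/2$. Here $1+c=p\gamma^2/(1-\gamma^2)$, and $1/\psi(c)$ is the replica capacity that López, Schröder and Opper obtained for equicorrelated patterns. For every $p$ and $\gamma$, equicorrelated patterns come within two inputs of this bound, and they are extremal to the same accuracy for all exponential means. In the thermodynamic limit they are also the hardest to store at any positive stability. For binary couplings and independent tuples of fixed size, we prove an analogous asymptotic statement about the minimal training loss, for any convex, nonincreasing Lipschitz loss.

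---

A perceptron with $N$ inputs can store $p=\alpha N$ random input/output pairs up to $\alpha_c=2$ (Cover 1965, Gardner 1988). Once correlations involve the outputs, Cover's argument guarantees only $\alpha_c\ge1$, for patterns in general position. López, Schröder and Opper (1995), cited below as LSO, showed that capacities between 1 and 2 do occur. They treated correlated pairs and, correcting Fontanari and Meir (1989), large equicorrelated groups. They proposed looking at the correlation matrix whenever a reduced capacity is observed.

For any given Gaussian ensemble, the threshold is now known to be the statistical dimension of a cone (Gordon 1988, Stojnic 2013, Amelunxen *et al* 2014; see also Wakhloo *et al* 2023). This is the average of a quadratic programme in $p$ variables. It does not reveal which correlations are harmful, or how harmful they can be.

In this letter we show that a single number attached to the correlation matrix, its margin, gives a sharp lower bound on the capacity. The equicorrelated formula of LSO turns out to be that bound for all correlation matrices. The main idea is to introduce the Gaussian disorder gradually and to follow a Legendre transform of the cost. This transform obeys a parabolic equation with a subadditive right-hand side, so correlated and uncorrelated patterns can be compared by the maximum principle.

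We absorb the outputs into the patterns. Let $C$ be a $p\times p$ correlation matrix, possibly singular, and let the vectors $(\xi_i^1,\dots,\xi_i^p)$, $i=1,2,\dots$, be independent centred Gaussians with covariance $C$. Let $N_*(C)$ be the least $N$ for which there are couplings with $\sum_{i\le N}J_i\xi_i^\mu>0$ for all $\mu$. Thus the patterns can be stored with $N$ inputs exactly when $N\ge N_*$. The *margin* $\gamma(C)\ge0$ is defined by

$$
\gamma(C)^2=\min\Big\{\lambda^TC\lambda:\ \lambda_\mu\ge0,\ \sum_\mu\lambda_\mu=1\Big\}.\tag{1}
$$

Write $C=VV^T$, where $V$ has unit rows $v_\mu\in\mathbb R^p$. Then $\gamma(C)$ is the distance from the origin to the convex hull of the $v_\mu$. If it is positive, the nearest point defines a unit vector $e$ with $v_\mu\cdot e\ge\gamma(C)$ for all $\mu$. The patterns can be realized as $\xi^\mu=G^Tv_\mu$, with $G$ a $p\times N$ standard Gaussian matrix. So $N_*$ is also the dimension at which a random projection of the data $v_\mu$ becomes separable.

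Three special cases set the scale. If $\gamma(C)=0$, the patterns can never be stored. If $C=I$, then $p\gamma^2=1$, and by Cover's formula $N_*-1$ is binomial with parameters $p-1$ and $1/2$. If all off-diagonal entries equal $R$, then $p\gamma^2=1+(p-1)R$. We write $C_\gamma$ for the equicorrelated matrix of margin $\gamma$.

Throughout, $g$ is a standard Gaussian variable or vector. Put $H(s)=\mathbb P(g>s)$ and $H_1(s)=\mathbb E(g-s)_+$. For $c>-1$ and $\kappa\ge0$ define

$$
\psi(c,\kappa)=H(s)+\kappa H_1(s),\qquad\text{where}\quad s+\kappa=c\,H_1(s).\tag{2}
$$

The solution $s$ is unique and continuous in $(c,\kappa)$, because $1+cH(s)\ge\min(1,1+c)>0$. With $\hat r=-s-\kappa$, these are the LSO equations for $1/\alpha_c$. (The $\kappa$ term is printed there with the opposite sign. The sign in (2) gives Gardner's result at $c=0$.) The function $\psi(c)=\psi(c,0)$ decreases from 1 to 0, with $\psi(0)=1/2$ and $\psi(c)\sim2c^{-1}\ln c$ for large $c$.

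For a random variable $X$ we use the exponential means $[X]_\theta=\theta^{-1}\ln\mathbb Ee^{\theta X}$, with $[X]_0=\mathbb EX$.

**Theorem 1.** *Let $p\ge2$, $0<\gamma<1$ and $1+c=p\gamma^2/(1-\gamma^2)$. For every correlation matrix $C$ with $\gamma(C)\ge\gamma$,*

$$
\mathbb EN_*(C)\le p\psi(c)+\tfrac32,\qquad\text{while}\qquad \mathbb EN_*(C_\gamma)\ge p\psi(c)-\tfrac12 .\tag{3}
$$

*Moreover, $\operatorname{Var}N_*(C)\le2\,\mathbb EN_*(C)$, and*

$$
[N_*(C)]_\theta\le[N_*(C_\gamma)]_\theta+2\qquad\text{for all real }\theta.\tag{4}
$$

We begin by expressing $N_*$ through a distance. Let $K$ be the cone generated by the $v_\mu$, let $\Pi_K$ be the projection onto it, and put

$$
P_\kappa=\{x:\ v_\mu\cdot x\ge\kappa\ \text{for all }\mu\}.
$$

Then $d(g,P_0)=|\Pi_K(-g)|$. Since $\gamma(C)>0$, the cone is not a subspace. Its conic intrinsic volumes form the law of a random variable $Y\in\{0,\dots,p\}$ with the following two properties (Amelunxen *et al* 2014, McCoy and Tropp 2014).

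- $|\Pi_Kg|^2$ is distributed as a $\chi^2$ variable with $Y$ degrees of freedom.
- A uniformly random subspace of codimension $N$ meets $K\setminus\{0\}$ with probability $2\sum_{j\ge0}\mathbb P(Y=N+1+2j)$.

By Gordan's alternative, $N_*>N$ exactly when $\ker G^T$ meets $K\setminus\{0\}$. Hence $\mathbb P(N_*>N)+\mathbb P(N_*>N+1)=2\,\mathbb P(Y>N)$ for $N\ge0$. With $\sigma$ an independent fair $\{0,1\}$ variable, this says

$$
N_*+\sigma\ \overset{d}{=}\ Y+1 .\tag{5}
$$

In particular $\mathbb EN_*=\mathbb EY+\frac12$, and $[N_*]_\theta-[Y]_\theta$ does not depend on $C$.

The gradient of $|\Pi_Kx|^2$ is $2\Pi_Kx$, so the Gaussian Poincaré inequality gives $2\mathbb EY+\operatorname{Var}Y=\operatorname{Var}|\Pi_Kg|^2\le4\mathbb EY$. Together with (5), this known estimate proves the variance bound. The $\chi^2$ representation also gives, for $1+\beta=e^{-2\theta}$,

$$
-\frac1\beta\ln\mathbb E\,e^{-\beta d(g,P_0)^2/2}=w_\beta\,[Y]_\theta,\qquad w_\beta=\frac12\int_0^1\frac{dt}{1+\beta t}.\tag{6}
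$$

At $\beta=0$ the left side means $\frac12\mathbb E\,d(g,P_0)^2$.

To compare such averages for different $C$, we work in a setting that also covers the nested averages needed later for binary couplings. Let $\mathcal C_L$ be the class of convex functions $f\ge0$ on a Euclidean space for which $f-L|x|^2/2$ is concave. These functions have $L$-Lipschitz gradients. Define

$$
M_af(x)=\min_y\Big\{f(y)+\frac{|x-y|^2}{2a}\Big\},\qquad Q_{\beta,t}f(x)=-\frac1\beta\ln\mathbb E\,e^{-\beta f(x+\sqrt t\,g)},
$$

with $M_0f=f$ and $Q_{0,t}f(x)=\mathbb Ef(x+\sqrt t\,g)$.

A *schedule* consists of a number $a_0\ge0$ and steps $(\beta_1,t_1),\dots,(\beta_r,t_r)$, with $t_j>0$ and $\sum t_j=1$. Let $a(t)$ be the continuous function that starts at $a_0$ and has slope $\beta_j$ during the $j$th step, which lasts a time $t_j$. We require $a(t)>0$ on $(0,1]$. Put

$$
U(f)=\big(Q_{\beta_r,t_r}\cdots Q_{\beta_1,t_1}M_{a_0}f\big)(0).
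$$

Let $u_t$ be the function obtained by running this composition up to time $t$, so that $u_0=M_{a_0}f$ and $u_1(0)=U(f)$. Finally, for positive semidefinite $A$ let

$$
\Phi_a(A)=\operatorname{tr}A(I+aA)^{-1}.
$$

**Lemma 1.** *For $f\in\mathcal C_L$ there are unique $f_t\in\mathcal C_L$ with $u_t=M_{a(t)}f_t$, and $f_0=f$. The function $f_t(y)$ is jointly continuous. During each step, including its right endpoint, it is smooth and satisfies*

$$
\partial_tf_t=\tfrac12\Phi_{a(t)}(\nabla^2f_t).\tag{7}
$$

*The map $T:f\mapsto f_1$ preserves pointwise order. For each $t$, the map $f\mapsto f_t$ commutes with isometries and with sums over disjoint sets of coordinates. Moreover,*

$$
U(f)=\min_x\Big\{Tf(x)+\frac{|x|^2}{2a(1)}\Big\}.\tag{8}
$$

Equation (7) is of the same type as the renormalization flow of Wetterich (1993), and $Tf$ is akin to the TAP correction of Chen *et al* (2023).

*Proof.* The Legendre transforms satisfy $(M_af)^*=f^*+a|\cdot|^2/2$. A convex $f\ge0$ lies in $\mathcal C_L$ exactly when $f^*-|\cdot|^2/2L$ is convex. Hence $M_a$ is a bijection from $\mathcal C_L$ onto $\mathcal C_{1/(a+1/L)}$. For $a>0$ its inverse is $f(y)=\sup_x\{u(x)-|x-y|^2/2a\}$.

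The operator $Q_{\beta,t}$ preserves convexity whenever the result is finite. For $\beta>0$ this is the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave. For $\beta<0$ it is Hölder's inequality, and for $\beta=0$ it is clear.

Now let $u\in\mathcal C_{1/\tau}$ with $\tau+\beta t>0$, so that $Q_{\beta,t}u$ is finite. Write $u=|x|^2/2\tau-w$ with $w$ convex. Completing the square gives

$$
Q_{\beta,t}u(x)=\frac{|x|^2}{2(\tau+\beta t)}+\text{const}-(Q_{-\beta,\rho t}\,w)(\rho x),\qquad \rho=\frac{\tau}{\tau+\beta t}.
$$

Thus $Q_{\beta,t}u\in\mathcal C_{1/(\tau+\beta t)}$. It follows that $u_t\in\mathcal C_{1/(a(t)+1/L)}$, which gives $f_t$ and (8). The order and symmetry properties are inherited from $M_a$, $M_a^{-1}$ and $Q_{\beta,t}$.

Given $y$, let $x$ solve $x=y+a(t)\nabla u_t(x)$. The right side is a contraction in $x$, uniformly in $t$, and

$$
f_t(y)=u_t(x)-\tfrac12a(t)|\nabla u_t(x)|^2,\qquad \nabla f_t(y)=\nabla u_t(x).\tag{9}
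$$

Both $u_t$ and $\nabla u_t$ are jointly continuous. During the $j$th step $u_t$ is smooth, with $\partial_tu_t=\frac12(\Delta u_t-\beta_j|\nabla u_t|^2)$. So $f_t$ has the stated regularity.

Differentiating (9) in $y$ gives $\nabla^2u_t(x)=A(I+a(t)A)^{-1}$, where $A=\nabla^2f_t(y)$. Differentiating $u_t=M_{a(t)}f_t$ in $t$ gives $\partial_tu_t(x)=\partial_tf_t(y)-\frac12\beta_j|\nabla u_t(x)|^2$. The gradient terms cancel, and (7) follows. ∎

For a positive semidefinite matrix $W$ put

$$
\eta(t)=\min\Big\{L\operatorname{tr}W,\ \frac{\operatorname{rank}W}{a(t)}\Big\},\qquad \epsilon(W)=\frac12\int_0^1\eta(t)\,dt .
$$

**Lemma 2.** *Partition the coordinates of $\mathbb R^p$ into blocks, and let $f\in\mathcal C_L$ be a sum of convex functions of the separate blocks. Let $V$ be any $p\times p$ matrix, $\Gamma=VV^T$ and $W\succeq0$.*

*(i) If $\Gamma\preceq\Gamma_0+W$, where $\Gamma_0\succeq0$ has diagonal blocks $\preceq I$, then $T(f\circ V)\le(Tf)\circ V+\epsilon(W)$.*

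*(ii) If $\Gamma+W\succeq I$, then $T(f\circ V)\ge(Tf)\circ V-\epsilon(W)$.*

*Proof.* On positive semidefinite matrices, $\Phi_a$ is increasing and is bounded by both $\operatorname{tr}A$ and $\operatorname{rank}A/a$. It satisfies $\Phi_a(XX^T)=\Phi_a(X^TX)$. It is also subadditive, a case of the inequality of Rotfel'd (1969). To see this, add

$$
\operatorname{tr}A(I+aA+aA')^{-1}\le\operatorname{tr}A(I+aA)^{-1}
$$

to the same inequality with $A$ and $A'$ exchanged.

Write $\Phi=\Phi_{a(t)}$ and $A=\nabla^2f_t(y)$. Then $0\preceq A\preceq LI$, and $A=\sum_iA_i$ with $A_i$ supported on the $i$th block. In case (i),

$$
\Phi(\Gamma_0^{1/2}A\Gamma_0^{1/2})\le\sum_i\Phi(\Gamma_0^{1/2}A_i\Gamma_0^{1/2})=\sum_i\Phi(A_i^{1/2}\Gamma_0A_i^{1/2})\le\sum_i\Phi(A_i)=\Phi(A).
$$

Since $\Phi(A^{1/2}WA^{1/2})\le\eta(t)$, we obtain

$$
\Phi(V^TAV)=\Phi(A^{1/2}\Gamma A^{1/2})\le\Phi(A)+\eta(t).\tag{10}
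$$

In case (ii), $A\preceq A^{1/2}(\Gamma+W)A^{1/2}$ gives instead

$$
\Phi(A)\le\Phi(V^TAV)+\eta(t).\tag{11}
$$

Let $F_t=(f\circ V)_t$ and $S_t=f_t\circ V$. They agree at $t=0$, and by (7) both have bounded time derivatives. So $F-S$ is bounded. In case (i), fix $\delta>0$ and consider

$$
Z(t,x)=F_t(x)-S_t(x)-\frac12\int_0^t\eta-2p\delta t-\delta|x|^2 .
$$

If $Z$ is positive somewhere, it attains its maximum at a point with $t>0$. There the left derivative $\partial_tZ$ is nonnegative and $\nabla^2F_t\preceq\nabla^2S_t+2\delta I$. By (7) and (10), at this point

$$
\partial_tF_t\le\tfrac12\Phi(\nabla^2S_t)+p\delta\le\partial_tS_t+\tfrac12\eta(t)+p\delta .
$$

This gives $\partial_tZ\le-p\delta$, a contradiction. Hence $Z\le0$, and letting $\delta\to0$ proves (i).

For (ii), exchange $F$ and $S$ in $Z$. At a positive maximum, (11) gives

$$
\partial_tS_t\le\tfrac12\Phi(\nabla^2S_t)+\tfrac12\eta(t)\le\partial_tF_t+p\delta+\tfrac12\eta(t),
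$$

with the same contradiction. ∎

The margin enters only through the final minimization (8).

**Lemma 3.** *Let $\ell\in\mathcal C_L$ be a nonincreasing function on $\mathbb R$, let $f(y)=\sum_\mu\ell(y_\mu)$, and for $c>-1$ put*

$$
\Psi(c)=\min_b\Big\{T\ell(b)+\frac{b^2}{2a(1)(1+c)}\Big\}.
$$

*Let $V$ have rows $v_\mu$, not necessarily of unit length.*

*(i) Suppose that the hypothesis of Lemma 2(i) holds with blocks of size one, and that some unit vector $e$ has $v_\mu\cdot e\ge\sqrt{(1+c)/p}$ for all $\mu$. Then $U(f\circ V)\le p\Psi(c)+\epsilon(W)$.*

*(ii) Suppose that $\Gamma+W\succeq I$ and $\sum_{\mu,\nu}\Gamma_{\mu\nu}\le p(1+c)$. Then $U(f\circ V)\ge p\Psi(c)-\epsilon(W)$.*

*Proof.* We have $Tf(y)=\sum_\mu T\ell(y_\mu)$. The function $T\ell$ is nonincreasing, because $T$ preserves order and commutes with translations. So the minimizer $b$ in $\Psi$ is nonnegative.

For (i), insert $x=b\sqrt{p/(1+c)}\,e$ into (8). Then $v_\mu\cdot x\ge b$ for all $\mu$, and Lemma 2(i) gives the claim.

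For (ii), take any $x$ and let $b$ now be the average of the $v_\mu\cdot x$. Convexity gives $\sum_\mu T\ell(v_\mu\cdot x)\ge p\,T\ell(b)$, and the Cauchy–Schwarz inequality gives $|x|^2\ge pb^2/(1+c)$. Now use Lemma 2(ii) and (8). ∎

For the storage problem we choose

$$
\ell(y)=\tfrac L2(\kappa-y)_+^2,\qquad a_0=1,\qquad\text{one step }(\beta,1)\text{ with }\beta>-1 .\tag{12}
$$

As $L\to\infty$, the function $M_1(f\circ V)$ increases to $\frac12d(\cdot,P_\kappa)^2$. Hence $U(f\circ V)$ tends to $\frac12\mathbb E\,d(g,P_\kappa)^2$ if $\beta=0$, and to the quantity (6) if $\kappa=0$. For every $L$ we have $\epsilon(W)\le w_\beta\operatorname{rank}W$.

At $\beta=0$ we can evaluate $\Psi$. With $\omega=L/(1+L)$ and $s=x-\kappa$, the function $u_1$ belonging to $\ell$ is $\frac\omega2\mathbb E(g-s)_+^2$. By (9), at the point $b=x+\omega H_1(s)$,

$$
T\ell(b)=\tfrac\omega2\mathbb E(g-s)_+^2-\tfrac{\omega^2}2H_1(s)^2,\qquad (T\ell)'(b)=-\omega H_1(s).
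$$

The minimum in $\Psi$ is therefore attained where $b=(1+c)\omega H_1(s)$, that is, where $s+\kappa=\omega cH_1(s)$. Using $\mathbb E(g-s)_+^2=H(s)-sH_1(s)$, we find

$$
2\Psi(c)=\omega\,\psi(\omega c,\kappa)\ \longrightarrow\ \psi(c,\kappa)\qquad(L\to\infty).\tag{13}
$$

*Proof of Theorem 1.* Use (12) with $\kappa=0$. Rescaling the $v_\mu$ does not change $P_0$.

For $C$, divide the $v_\mu$ by $\sqrt{1-\gamma^2}$. Their components along $e$ are then at least $\sqrt{(1+c)/p}$, and their projections orthogonal to $e$ have length at most one. Let $\Gamma_0$ be the Gram matrix of these projections, and let $W$ be the rank-one Gram matrix of the components along $e$. Lemma 3(i) gives $U\le p\Psi(c)+w_\beta$.

For $C_\gamma$, divide the $v_\mu$ by $\sqrt{1-R}$, where $1-R=p(1-\gamma^2)/(p-1)$. With $\mathbf 1$ the all-ones vector, the Gram matrix becomes

$$
\Gamma=I+\frac{R}{1-R}\mathbf 1\mathbf 1^T,\qquad \sum_{\mu,\nu}\Gamma_{\mu\nu}=(p-1)(1+c).
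$$

Lemma 3(ii) with $W=|R|(1-R)^{-1}\mathbf 1\mathbf 1^T$ gives $U\ge p\Psi(c)-w_\beta$.

Subtract the two bounds and let $L\to\infty$. By (6), $[Y(C)]_\theta\le[Y(C_\gamma)]_\theta+2$, which is (4) in view of (5). At $\beta=0$, the two bounds and (13) give $\mathbb EY(C)\le p\psi(c)+1$ and $\mathbb EY(C_\gamma)\ge p\psi(c)-1$. This is (3). ∎

Let us now turn to patterns grouped in tuples. LSO took different tuples to be uncorrelated. We show that correlations between tuples can do no harm unless they lower the margin. In this comparison nothing is lost, not even an additive constant.

**Theorem 2.** *Divide the patterns into tuples of size $m\ge1$. Suppose that any two patterns in the same tuple have correlation $R$, where $R<1$ and $\rho=1+(m-1)R>0$. Let $C^0$ be obtained from $C$ by setting all correlations between different tuples to zero. If $p\gamma(C)^2\ge\rho$, then*

$$
[N_*(C)]_\theta\le[N_*(C^0)]_\theta\qquad\text{for all real }\theta.
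$$

*Proof.* Use (12) with $\kappa=0$, and put $S=(C^0)^{1/2}$ and $\tilde f=f\circ S$. Then $\tilde f$ is a sum over tuples, $f\circ V=\tilde f\circ(S^{-1}V)$, and the diagonal blocks of $S^{-1}CS^{-1}$ are identity matrices. Lemma 2(i) with $W=0$ gives

$$
U(f\circ V)\le\min_x\Big\{T\tilde f(S^{-1}Vx)+\frac{|x|^2}{2a(1)}\Big\}.\tag{14}
$$

The function $\tilde f$ is invariant under the permutations that preserve the division into tuples. These act transitively, so the unique minimizer in (8) for $\tilde f$ has the form $b\mathbf 1$.

By Lemma 1, $T\tilde f(y')\le T\tilde f(y)$ whenever $Sy'\ge Sy$ coordinatewise. Since $S\mathbf 1=\sqrt\rho\,\mathbf 1$, this forces $b\ge0$. Take $x=b\sqrt p\,e$ in (14). Then $|x|=|b\mathbf 1|$ and $Vx\ge b\sqrt\rho\,\mathbf 1=S(b\mathbf 1)$. Hence $U(f\circ V)\le U(f\circ S)$. Let $L\to\infty$ and use (5) and (6). ∎

For $m=1$ we have $C^0=I$. Thus $p\gamma(C)^2\ge1$ implies $\mathbb EN_*\le(p+1)/2$, and the Chernoff bound for Cover's binomial law carries over:

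$$
\mathbb P(N_*>N)\le\exp\Big(-\frac{(2N-p+1)^2}{2(p-1)}\Big),\qquad N\ge\frac{p-1}2 .
$$

A capacity below 2 therefore requires a margin smaller than that of uncorrelated patterns.

For $m=2$, each pair spans a planar cone that contributes $\frac12+\frac1\pi\arccos R$ to $\mathbb EY(C^0)$. So, whenever $p\gamma(C)^2\ge1+R$,

$$
\mathbb EN_*(C)\le\frac12+p\Big(\frac14+\frac{\arccos R}{2\pi}\Big).
$$

The pair formula of LSO is thus also a sharp bound, however the pairs are correlated with each other.

If $C$ is invertible, the bounds can be reversed. Let $C^*$ be $C^{-1}$ rescaled to unit diagonal. Its cone is congruent to the polar cone of $K$, and the squared projections of $g$ onto $K$ and its polar add up to $|g|^2$. Hence $\mathbb EN_*(C)+\mathbb EN_*(C^*)=p+1$. By Theorem 1, the condition $\liminf p\gamma(C^*)^2>1$ forces a capacity below 2.

Next we allow a stability $\kappa$. For $\kappa>0$, storage means that some unit vector $J$ has $J\cdot\xi^\mu\ge\kappa$ for all $\mu$. For $\kappa=0$ it has the same meaning as before.

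**Theorem 3.** *Fix $c>-1$ and $\kappa\ge0$, and let $p/N\to\alpha\in(0,\infty)$ as $N\to\infty$. If $\liminf p\gamma(C)^2\ge1+c$ and $\alpha<1/\psi(c,\kappa)$, the probability of storage tends to one. If $C$ is equicorrelated with $(p-1)R\to c$ and $\alpha>1/\psi(c,\kappa)$, it tends to zero.*

*Proof.* For $\kappa=0$, use Theorem 1 and Chebyshev's inequality. Let $\kappa>0$ and $D=\mathbb E\,d(g,P_\kappa)^2$. In the first case, Lemma 3(i) with $W=0$ and (13) give $\limsup D/p\le\psi(c,\kappa)$. In the second, divide the $v_\mu$ and $\kappa$ by $\sqrt{1-R}$ and apply Lemma 3(ii) as before. This gives $\liminf D/p\ge\psi(c,\kappa)$.

The rest is the standard argument. Let $\Sigma$ be the set of unit vectors in $K$. The function $\nu(y)=\min_{x\in P_\kappa}y\cdot x$ is piecewise linear on $K$. Put

$$
\Delta(x)=\max_{y\in\Sigma}\{\nu(y)-y\cdot x\}.
$$

Then $\Delta$ is 1-Lipschitz and $\Delta_+=d(\cdot,P_\kappa)$. Hence $\sqrt D-1\le(\mathbb E\Delta(g))_+\le\sqrt D$. Consider

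$$
X_1=\min_{y\in\Sigma}\max_{|J|=1}\{y\cdot GJ-\nu(y)\},\qquad X_2=\min_{|J|=1}\Delta(GJ).
$$

If $X_1>0$, no hyperplane separates $P_\kappa$ from $\{GJ:|J|\le1\}$. The two sets then meet, and normalizing $J$ gives storage. If $X_2>0$, storage is impossible.

Gordon's inequality (1985, 1988) concerns min–max expressions over compact sets of unit vectors with a continuous deterministic offset. It states that their expectation does not increase when $y\cdot GJ$ is replaced by $g\cdot y+g'\cdot J$, with $g$ and $g'$ independent standard Gaussian vectors. It gives

$$
\mathbb EX_1\ge\mathbb E|g'|-\mathbb E\Delta(g),\qquad \mathbb EX_2\ge\mathbb E\Delta(g)-\mathbb E|g'|,
$$

where $\mathbb E|g'|\sim\sqrt N$. Both $X_i$ are 1-Lipschitz in $G$ and so have variance at most one. In each case the relevant mean tends to infinity, which proves the theorem. ∎

We finally consider binary couplings, a case that LSO left open. The comparison holds for every schedule, so it can be applied without knowing whether replica symmetry is broken.

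Let $\ell:\mathbb R\to[0,\infty)$ be convex, nonincreasing and Lipschitz, for example $\ell(y)=(\kappa-y)_+$. Fix $\alpha>0$ and an $m\times m$ correlation matrix $B$. Take $\lfloor\alpha N/m\rfloor$ independent tuples of patterns, each with correlation matrix $B$, and put

$$
\mathcal E_N(B)=\frac1N\,\mathbb E\min_{J\in\{-1,1\}^N}\sum_\mu\ell\Big(\frac{J\cdot\xi^\mu}{\sqrt N}\Big).
$$

For $c>-1$ and large $k$, let $B_k$ be the $k\times k$ equicorrelated matrix with $R=c/(k-1)$.

**Theorem 4.** *If $m\gamma(B)^2\ge1+c$, then*

$$
\limsup_{k\to\infty}\ \limsup_{N\to\infty}\ \{\mathcal E_N(B)-\mathcal E_N(B_k)\}\le0 .
$$

*In particular, if $m\gamma(B)^2\ge1$, the minimal loss per coupling is asymptotically no larger than for independent patterns.*

*Proof.* The function $M_\delta\ell$ is uniformly within $O(\delta)$ of $\ell$. The minimum of any function $\mathcal H$ on $\{-1,1\}^N$ is within $b^{-1}N\ln2$ of $-b^{-1}\ln\sum_Je^{-b\mathcal H(J)}$. Replacing $\ell$ by $bM_\delta\ell$, it therefore suffices to treat the free energy

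$$
F_N=-\frac1N\,\mathbb E\ln\sum_J\exp\Big(-\sum_\mu\ell(J\cdot\xi^\mu/\sqrt N)\Big)
$$

for a nonincreasing Lipschitz $\ell\in\mathcal C_L$, and to prove

$$
\limsup_{N\to\infty}\{F_N(B)-F_N(B_k)\}\le\frac{\alpha L|c|}{2k}.\tag{15}
$$

One then lets $k\to\infty$ first, and afterwards $b\to\infty$ and $\delta\to0$.

Arrange the patterns in groups of $n=mk$. The boundedly many patterns left over change $F_N$ by $O(1/N)$. In the first ensemble, a group has the block-diagonal correlation matrix $\Gamma$ made of $k$ copies of $B$. In the second, it has the matrix $\Gamma'$ made of $m$ copies of $B_k$.

We have $n\gamma(\Gamma)^2\ge1+c$ and $\sum_{\mu,\nu}\Gamma'_{\mu\nu}=n(1+c)$. The positive part $W$ of $I-\Gamma'$ has trace $m|c|$. With $f(y)=\sum_{\mu\le n}\ell(y_\mu)$, the two parts of Lemma 3 show that for every schedule

$$
U(f\circ\Gamma^{1/2})-U(f\circ\Gamma'^{1/2})\le\epsilon_0,\qquad\epsilon_0=\tfrac12Lm|c|.\tag{16}
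$$

We use three results on the overlaps $J\cdot J'/N$ between replicas, all from Panchenko (2013).

(a) Add $N^{3/8}\sum_{i\ge1}2^{-i}x_ih_i(J)$ to the exponent. Here the $h_i$ are independent centred Gaussian fields with covariance $(J\cdot J'/N)^i$, and the $x_i$ are independent and uniform on $[1,2]$. Suppose that, for fixed $x$, the logarithm of the partition function has variance $O(N)$, uniformly for $x_i\in[0,3]$. Then the error in each Ghirlanda–Guerra identity tends to zero on average over $x$ (Theorem 3.2).

(b) Any limit in law of off-diagonal overlap arrays that satisfies these identities is also a limit of overlap arrays of finite Ruelle cascades. Their levels can be taken as $0\le q_0<\dots<q_r<1$, with parameters $0<\zeta_0<\dots<\zeta_{r-1}<1$. This combines ultrametricity and positivity of the overlap (Chapter 2).

(c) For such a cascade, the expected logarithm of a weighted sum of exponentials is given by the Parisi recursion. This applies $\zeta_j^{-1}\ln\mathbb E\exp(\zeta_j\,\cdot)$ level by level (Theorem 2.9).

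Add the perturbation in (a), which changes $F_N$ by $o(1)$. Its variance hypothesis holds by the Gaussian Poincaré inequality, since $\ell$ is Lipschitz and the groups have bounded size.

Now replace the groups of type $\Gamma'$ by groups of type $\Gamma$, one at a time. At fixed $x$, the $j$th replacement changes $NF_N$ by $X_j(\Gamma)-X_j(\Gamma')$, where

$$
X_j(\Gamma)=-\mathbb E\ln\big\langle e^{-f(y(J))}\big\rangle_j .
$$

Here $\langle\cdot\rangle_j$ is the Gibbs average without the $j$th group. The field $y$ is Gaussian and independent of it, with $\mathbb E\,y_\mu(J)y_\nu(J')=\Gamma_{\mu\nu}J\cdot J'/N$. There are $\lfloor\alpha N/n\rfloor$ replacements, so (15) follows from

$$
\limsup_{N\to\infty}\ \max_j\ \mathbb E_x\{X_j(\Gamma)-X_j(\Gamma')\}\le\epsilon_0 .\tag{17}
$$

The quantity $X_j(\Gamma)$ depends continuously on the law of the overlap array. Indeed, $\mathcal Z=\langle e^{-f(y)}\rangle_j$ lies in $(0,1]$, and each of its moments is the average of a bounded continuous function of finitely many overlaps. Also, $0\le-\ln\mathcal Z\le\langle f(y)\rangle_j$ is bounded in $L^2$, which gives uniform integrability.

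For a cascade, the same moments are obtained by adding an independent Gaussian vector of covariance $(1-q_r)\Gamma$ to $y$ and averaging over it inside $\mathcal Z$. By (c), the resulting value of $X(\Gamma)$ is $U(f\circ\Gamma^{1/2})$ for the schedule with $a_0=0$ and steps

$$
(1,1-q_r),\ (\zeta_{r-1},q_r-q_{r-1}),\ \dots,\ (\zeta_0,q_1-q_0),\ (0,q_0).
$$

The last step is omitted if $q_0=0$.

Suppose that (17) fails along a sequence $(N,j_N)$. The differences $X_j(\Gamma)-X_j(\Gamma')$ are uniformly bounded. Apply (a) and Markov's inequality to a summable weighted sum of the Ghirlanda–Guerra errors. We can then choose $x=x_N$ so that all these errors tend to zero, while the difference stays above $\epsilon_0$ by a fixed amount.

Pass to a subsequence along which the overlap array converges in law. By (b) and continuity, some finite cascade has $X(\Gamma)-X(\Gamma')>\epsilon_0$. This contradicts (16), so (17) holds. The last assertion of the theorem is the case $c=0$, where $B_k=I$. ∎

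It remains to compare these results with earlier work. Arriaga and Vempala (2006) showed that a random projection to $O(\gamma^{-2}\ln p)$ dimensions preserves separability. The estimate of Bellec (2019) for localized Gaussian widths, combined with Gordon's theorem, replaces $\ln p$ by $\ln(e+p\gamma^2)$. These bounds hold up to constant factors, so they cannot locate the capacity, which is decided in the regime $p\gamma^2=O(1)$. Theorem 1 gives the worst-case mean dimension to within two units in every regime. As $c\to\infty$, its main term is asymptotic to $2(1-\gamma^2)\gamma^{-2}\ln c$.

Exact extremal statements were known at the two ends of the distribution of $N_*$. Böröczky (1987) proved that the regular simplex has the largest volume among simplices in a spherical cap, which means that $C_\gamma$ maximizes $\mathbb P(N_*=p)$. Mulgund (2026), in settling the weak simplex conjecture, proved a comparison of Gaussian maxima under the condition $C\succeq\mathbf 1\mathbf 1^T/p$. It implies $\mathbb P(N_*=1)\ge2^{1-p}$. His argument also combines a centred inequality with a shift controlled by the margin. These two results correspond to $\theta\to\pm\infty$, whereas the capacity is determined at $\theta=0$.

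For $a_0=0$, a single step with $\beta=1$, and $W=0$, Lemma 2(i) is a form of the Gaussian correlation inequality. That inequality is due to Royen (2014), with centred and tilted versions by Nakamura and Tsuji (2025) and Courtade (2026). It controls an annealed average. The storage problem needs the quenched and nested averages treated here.

To summarize, among Gaussian patterns of given margin, the equicorrelated ones are the hardest to store, up to two inputs in mean and in every exponential mean. The replica formula of LSO is therefore a sharp quantitative form of Cover's bound $\alpha_c\ge1$.

Several questions remain. We have not shown that $C_\gamma$ minimizes the storage probability at each individual $N$, although we expect this. For binary couplings, our result covers independent tuples of fixed size and the loss per coupling; arbitrary $C$ and error-free storage are still to be treated. Finally, the bit sequence that motivated LSO lies outside the present theory, because its patterns are not jointly Gaussian once the outputs are absorbed.
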